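# PENALTY-UNIFORM ERROR BOUNDS AND FASTER RATES FOR NONSMOOTH BILEVEL HYPERPARAMETER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning the weights of norm regularizers is a bilevel problem whose lower level is nonsmooth and usually not strongly convex. A recent single-loop method penalizes the lower-level duality gap. Its stated rates amount to $O(\epsilon^{-4})$ iterations, assuming that the penalized objective stays bounded. We show that this penalty needs a correction, and we prove error bounds for the corrected problem that are uniform in the penalty parameter. A single-loop projection method then reaches $\epsilon$-stationarity and $\epsilon$-feasibility in $O(\epsilon^{-2})$ iterations for every definable model on a bounded search region. This covers the elastic net, the sparse group Lasso, matrix completion and sparse logistic regression. For polyhedral norms and convex piecewise linear-quadratic losses, as in the Lasso, $\tilde O(\epsilon^{-1/2})$ iterations suffice, with no boundedness condition. No strong convexity, constraint qualification or error bound is assumed. The constants in these two rates depend on the dimension.

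## 1 INTRODUCTION

Hyperparameter optimization selects the weights of regularizers by the validation error of the model they produce. For norm regularizers, this is the bilevel problem

$$
\min_{x\in\mathbb R^d,\ \lambda\in\mathbb R^M_+}L(x)\quad\text{s.t.}\quad x\in\arg\min_y\Big\{g_\lambda(y):=\varphi(Ay-b)+\sum_{i=1}^M\lambda_i\|B_iy\|_{(i)}\Big\}.\tag{1}
$$

The upper-level loss $L$ may be nonconvex. In the lower-level (LL) problem, $\varphi:\mathbb R^m\to\mathbb R$ is convex and $\alpha_p$-smooth, and each $\|\cdot\|_{(i)}$ is a norm. The matrix $B_i$ selects a group of coordinates, and every coordinate lies in some group. We stack the $B_i$ into a matrix $B$. The regularizers are *separable* if the groups are disjoint.

Our starting point is the duality based penalty method of [1], with penalty parameters $\beta_k\asymp k^p$. For separable regularizers, [1, Theorem 3.5] states a stationarity rate $O(K^{-(1/2-p)})$. It also states a feasibility rate $O(K^{-p})$, provided that the penalized values are bounded. For nonseparable regularizers, [1, Theorem 3.7] gives no rate and also assumes bounded multipliers. The authors leave open whether error bounds or Kurdyka–Łojasiewicz (KL) inequalities can remove the boundedness assumption. We prove such inequalities and show that they also give faster rates.

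Table 1: Orders of the guarantees after $K$ iterations. The last column counts the iterations needed to bring both measures below $\epsilon$, with a suitable penalty schedule.

| Result | Setting | Stationarity | Feasibility | Iterations |
|---|---|---|---|---|
| [1], as stated | separable; bounded penalized values | $K^{-(1/2-p)}$ | $K^{-p}$ | $\epsilon^{-4}$ |
| Thm. 3.4(a) | arbitrary norms | $K^{-(1-p)/2}$ | $K^{-p}$ | $\epsilon^{-3}$ |
| Thm. 3.4(b) | definable model; bounded region | $K^{-(1-p)}$ | $K^{-p}$ | $\epsilon^{-2}$ |
| Thm. 3.4(b,d) | as above; Euclidean groups; $\kappa$ bounded | $K^{-(1-p)}$ | $K^{-2p}$ | $\epsilon^{-3/2}$ |
| Thm. 3.4(c) | polyhedral norms; convex piecewise linear-quadratic losses | $\exp(-K^{1-p}/C)$ | $K^{-2p}$ | $\epsilon^{-1/2}\log^2(1/\epsilon)$ |

### 1.1 RELATED WORK

**Bilevel Optimization.** The duality reformulation behind [1] is due to Chen, Xu, Jiang and So [2]. The Moreau envelope reformulation [3] leads to the single-loop method MEHA [4], with complexity $O(\epsilon^{-4})$. For convex nonsmooth lower levels on compact domains, Lu and Mei [5] obtain $\tilde O(\epsilon^{-4})$. Alcantara, Inoue and Takeda [6] obtain $\tilde O(\epsilon^{-3})$ for a fixed relaxation of the LL constraint, assuming smooth data, compact domains and a constraint qualification. The $\tilde O(\epsilon^{-2})$ bound of [7] requires a smooth, strongly convex lower level. Each of these papers measures stationarity for its own reformulation. Bai et al. [8] use the KL property to prove convergence of the iterates of a Moreau envelope method.

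**Penalty Methods.** Goyens and Grapiglia [9] sharpen the complexity of quadratic penalty methods by assuming a Polyak–Łojasiewicz inequality for the constraint violation. We use the same mechanism for feasibility, but prove the inequality. Falling back on a known feasible point is an established safeguard [10].

**Tame Geometry.** Quantitative bounds on near-critical values go back to Yomdin [11]. Our Lemma B.1 adapts the curve selection argument of Kurdyka [12] and of D'Acunto and Kurdyka [13], who treat gradient flows of definable families. For one fixed definable function, Josz [14] proves an $o(1/k)$ rate for gradient descent. The KL exponent $1/2$ of a fixed piecewise linear-quadratic function is also known [15]. Constants for a fixed function do not suffice here, because the objective changes as $\beta_k\to\infty$.

### 1.2 NOVELTY AND CONTRIBUTIONS

- We show that the penalty of [1] can be negative, and that for least squares its two merit functions can vanish together only at the zero predictor. One bilinear term repairs it.
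- We prove the rates in Table 1 for one algorithm, which handles separable and nonseparable regularizers alike. Part (a) is a routine baseline. Parts (b)–(d) are the main result. To our knowledge, they are the first bounds below $\epsilon^{-3}$ for a single-loop penalty method for (1) without LL strong convexity or an assumed error bound.
- We prove that the penalized values stay bounded. With a safeguard this is immediate. Theorem 3.8 proves it without the safeguard, by the error bound approach that [1] asks for.

## 2 A NONNEGATIVE DUALITY BASED PENALIZATION FRAMEWORK

Fix a search radius $\tau\in(0,\infty]$, let $\|\cdot\|_{*(i)}$ be the dual norms, and define

$$
\mathcal K_i=\{(w_i,r_i):\|w_i\|_{(i)}\le r_i\le\tau\},\qquad 
\mathcal K_i^d=\{(\rho_i,\lambda_i):\|\rho_i\|_{*(i)}\le\lambda_i\le\tau\}.
$$

For $\tau=\infty$ these are the norm cones of [1]. Write $z=(x,\xi,w,r,\rho,\lambda)\in\mathbb R^n$. Let $\mathcal K$ be the set of $z$ satisfying all these constraints, with $x$ and $\xi$ free. We use two residuals and $M+1$ Fenchel–Young gaps:

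$$
\begin{gathered}
e=A^\top\xi+B^\top\rho,\qquad c=Bx-w,\\
q_0=\varphi(Ax-b)+\varphi^*(\xi)-\langle\xi,Ax-b\rangle,\qquad q_i=\lambda_ir_i-\langle\rho_i,w_i\rangle,\qquad q=\sum_{i=0}^Mq_i.
\end{gathered}
$$

The method of [1] imposes $w=Bx$ and minimizes $L+\beta(\tilde q+\frac12\|e\|^2)$, where

$$
\tilde q:=\varphi(Ax-b)+\varphi^*(\xi)+\langle\xi,b\rangle+\langle\lambda,r\rangle=q+\langle x,e\rangle-\langle\rho,c\rangle.\tag{2}
$$

Its merit functions are the stationarity residual $\tilde\phi_{res}$ of that problem and $\tilde\phi_{fea}=\max\{\tilde q,\|e\|^2\}$. Its analysis uses $\tilde q\ge0$, which can fail when $e\neq0$.

**Proposition 2.1.** *Let $\varphi=\frac12\|\cdot\|^2$ and $\tau=\infty$. The penalty $\tilde q+\frac12\|e\|^2$ can be negative. Moreover, every $z\in\mathcal K$ with $w=Bx$ satisfies*

$$
\|Ax\|\le\Big(2\tilde\phi_{fea}+2\|x\|\tilde\phi_{fea}^{1/2}\Big)^{1/2}+\|A\|\tilde\phi_{fea}^{1/2}+\tilde\phi_{res}/\beta.
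$$

So if both merit functions tend to zero along bounded iterates, then $Ax\to0$. An informative convergence theorem needs a different penalty. We replace $\tilde q$ by $q$ and set

$$
P(z)=q+\tfrac12\|e\|^2+\tfrac12\|c\|^2+\iota_{\mathcal K}(z),\qquad F_\beta(z)=L(x)+\beta P(z),\tag{3}
$$

where $\iota_{\mathcal K}$ is the indicator function. The copies $w_i$ make $\mathcal K$ a product even when groups overlap, so no ADMM step is needed. The function $P$ is an explicit primal-dual counterpart of the Moreau gap of [3].

**Lemma 2.2.**

1. *$P\ge0$. A pair $(x,\lambda)$ extends to a zero of $P$ if and only if it is feasible for (1) and $\lambda_i,\|B_ix\|_{(i)}\le\tau$ for all $i$.*
2. *For all $z\in\operatorname{dom}P$ and all $y$, we have $g_\lambda(x)-g_\lambda(y)\le q+\|e\|\|x-y\|+2\sum_i\lambda_i\|c_i\|_{(i)}$.*
3. *If $\tau<\infty$, the sublevel sets of $P$ are bounded.*

*Remark* 2.3. We represent a ridge term by a Euclidean norm. For a finite convex function $f$, a point $x\ne0$ minimizes $f+\frac\lambda2\|\cdot\|^2$ if and only if it minimizes $f+\lambda'\|\cdot\|$ with $\lambda'=\lambda\|x\|$. Indeed, both conditions read $-\lambda x\in\partial f(x)$. The point $x=0$ is the limit of ridge solutions as $\lambda\to\infty$. The two bilevel problems therefore have the same nonzero feasible models and the same optimal value.

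The proofs for this section are in Appendix A.

## 3 A PROJECTION-BASED FIRST-ORDER ALGORITHM

**Assumption 3.1.** $L$ is $\alpha_L$-smooth and $\underline L:=\inf L>-\infty$.

**Assumption 3.2.** $\varphi^*=\psi_0+\psi_1$, where $\psi_0$ is convex and $\alpha_d$-smooth on $\mathbb R^m$, and $\psi_1$ is proper, closed and convex with an available proximal map.

*Remark* 3.3. For least squares, $\psi_1=0$. For the Huber and smoothed hinge losses, $\psi_1$ is the indicator of a box. For the logistic loss, one can take $\psi_0=0$.

Write $P=P_0+h$ with $h=\psi_1(\xi)+\iota_{\mathcal K}$. Adding the constants of the individual terms shows that $P_0$ is $\ell_0$-smooth, where

$$
\ell_0=(\alpha_p+1)\|A\|^2+\|A\|+\alpha_d+2\|B\|^2+2 .
$$

The Fréchet subdifferential of $P$ is $\partial P=\nabla P_0+\partial h$. Our merit functions are

$$
\phi^\beta_{res}(z)=\operatorname{dist}(0,\partial F_\beta(z)),\qquad\phi_{fea}(z)=P(z).
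$$

---

**Algorithm 1** Projected gradient method with a staged penalty

---

Input: $z^0\in\operatorname{dom}P$, $\underline\beta>0$, $p\in(0,1)$, and $\ell\ge\ell_0+\alpha_L/\underline\beta$. For $k=1,2,\dots$:

1. Set $T=2^{\lfloor\log_2k\rfloor}$, $\beta_k=\underline\beta T^p$ and $v^k=z^{k-1}$.
2. (Safeguard) If $k=T$ and $F_{\beta_k}(v^k)>F_{\beta_k}(z^0)$, set $v^k=z^0$.
3. Set $z^k=\operatorname{prox}_{h/\ell}\big(v^k-\ell^{-1}\nabla(L/\beta_k+P_0)(v^k)\big)$ and $\delta_k=2\ell\beta_k\|z^k-v^k\|$.

---

We call the iterations $T,\dots,2T-1$ *stage $T$*. After $K$ iterations, the output $\hat z$ is the iterate with the smallest $\delta_k$ in the last completed stage. Its penalty parameter is denoted by $\beta$.

An iteration costs one gradient evaluation, one proximal step for $\psi_1$, and the epigraphical projections of [1]. If a cone projection exceeds a finite $\tau$, one sets the scalar to $\tau$ and projects the original vector onto the corresponding norm ball.

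### 3.1 CONVERGENCE RATES

We distinguish three kinds of structure.

**Definable models.** These are models in which $L$, $\varphi$ and the norms are definable in one o-minimal structure on the real field [16]. Semialgebraic functions qualify, and so do functions built from them with $\exp$ and $\log$. This includes every loss and norm used in [1].

**Polyhedral models.** Here the norms are polyhedral and $\varphi$ is piecewise linear-quadratic (PLQ). A function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. The least squares, Huber and smoothed hinge losses are PLQ.

**Euclidean models.** Here the first $M'$ groups partition the coordinates and carry Euclidean norms. Either $M=M'$, as in the group Lasso, or $M=M'+1$ and $B_M=I$ with an arbitrary last norm, as in the elastic net. In these two cases we set, respectively,

$$
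\kappa(z)=1+\max_{i\le M'}\frac{1+r_i}{\lambda_i},\qquad 
\kappa(z)=1+\max_{i\le M'}\max\Big\{\frac{1+r_i}{\lambda_i},\frac{1+\lambda_i}{r_i}\Big\}.
$$

We put $\kappa(z)=\infty$ if a denominator vanishes, or if some $r_i$ or $\lambda_i$ equals $\tau$.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, let $P(z^0)=0$, and put $\Delta=L(x^0)-\underline L$.*

**(a)** *For all $k$, $L(x^k)\le F_{\beta_k}(z^k)\le L(x^0)$. Moreover,*

$$
\phi^\beta_{res}(\hat z)\le\sqrt{8\ell\underline\beta\Delta}\,(4/K)^{(1-p)/2},\qquad\phi_{fea}(\hat z)\le(\Delta/\underline\beta)(4/K)^p.
$$

**(b)** *For a definable model, with $D=\max_{0\le k\le K}\|z^k\|$,*

$$
\phi^\beta_{res}(\hat z)\le72\,nN\ell\underline\beta D\,(4/K)^{1-p}.
$$

*The integer $N$ does not depend on $K$, $A$, $b$, $\tau$, $z^0$ or the penalty parameters. It is also independent of the validation data, if $L$ depends definably on them. If $\tau<\infty$, then $D$ is bounded independently of $K$.*

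**(c)** *For a polyhedral model and any $\tau\le\infty$, there is a constant $C$ independent of $K$ such that $\phi_{fea}(\hat z)\le CK^{-2p}$. If $L$ is also convex and PLQ, then*

$$
\phi^\beta_{res}(\hat z)\le C\exp(-K^{1-p}/C).
$$

**(d)** *For a Euclidean model, if $\kappa(\hat z)<\infty$ and $\beta^2\ge18\ell\underline\beta\Delta$, then*

$$
\phi_{fea}(\hat z)\le C\kappa(\hat z)^2(\ell\Delta/\underline\beta)K^{-2p},
$$

*where $C$ depends only on $\alpha_p$ and $\|A\|$.*

A point with $P(z^0)=0$ is obtained by solving the LL problem once, which is also how [1] initializes. The proof is in Appendix C. Its idea is to count iterations by their function values. A step with certificate $\delta$ lowers $F_\beta$ by order $\delta^2/\beta$ and ends at a $\delta$-critical point. Appendix B shows that the values at such points fill only a few short intervals, whose number and length are bounded independently of $\beta$.

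*Remark* 3.5. The choices $p=\frac13$ in (a), $p=\frac12$ in (a,b), and $p=\frac13$ in (b,d) give the entries $\epsilon^{-3}$, $\epsilon^{-2}$ and $\epsilon^{-3/2}$ of Table 1. If $\kappa(\hat z)$ stays bounded, (a,d) with $p=\frac15$ gives $O(\epsilon^{-5/2})$ with dimension-free constants. The stagewise estimates in the proof use only $\underline\beta\le\beta\le\underline\beta T$. In (c) we may therefore take $\beta=\underline\beta\max\{1,T/(1+\log T)^2\}$. The feasibility error is then $O(K^{-2}\log^4K)$, and the residual decays faster than every power of $K$. This gives the last entry.

*Remark* 3.6. Like $\tilde\phi_{fea}$, our feasibility measure contains squared residuals. On bounded sets, Lemma 2.2 and (2) bound the LL suboptimality and $|\tilde q|$ by $O(P+\sqrt P)$. The improvement persists in the feasibility measure of [1]. For $p<\frac12$, running (b) with exponent $2p$ gives $\tilde\phi_{fea}=O(K^{-p})$ and $\phi^\beta_{res}=O(K^{-(1-2p)})$. The latter is the square of the rate stated in [1].

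Some approximate optimality conditions for bilevel problems hold at every feasible point. The next result shows that ours single out finitely many validation errors.

**Proposition 3.7.** *Consider a definable model and fix $D>0$. Let $\mathcal Z$ be the set of limits of sequences $z^j$ with $\|z^j\|\le D$, $P(z^j)\to0$, and $\phi^{\beta_j}_{res}(z^j)\to0$ for some $\beta_j\to\infty$. Then $P=0$ on $\mathcal Z$, and $L$ takes at most $N$ values on $\mathcal Z$.*

### 3.2 BOUNDEDNESS WITHOUT THE SAFEGUARD

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold, let $\tau=\infty$, and let $\varphi^*$ be differentiable on $\mathbb R^m$. Run Algorithm 1 without Step 2, from any $z^0\in\mathcal K$. Suppose that either*

1. *the model is polyhedral, or*
2. *$\varphi$ and the norms are definable, and the iterates are bounded.*

*Then $\Delta:=\sup_kF_{\beta_k}(z^{k-1})-\underline L$ is finite. In particular, $\{F_{\beta_k}(z^k)\}$ is bounded. All bounds on the merit functions in Theorem 3.4 hold with this $\Delta$.*

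For the least squares Lasso, the rates in (c) thus hold from every starting point, with no safeguard, no search radius and no condition on the design matrix.

## 4 CONCLUSION

After one correction to the duality penalty, a single-loop projection method converges faster than the general $\epsilon^{-3}$ rate on the standard models of hyperparameter optimization. The gain comes from error bounds that are uniform in the penalty parameter. Appendix D discusses the sharpness and the limits of these results.

## A PROOFS FOR SECTION 2

An $\alpha$-smooth function $f\ge0$ satisfies $\|\nabla f\|^2\le2\alpha f$. Applying this to $u\mapsto\varphi(u)+\varphi^*(\xi)-\langle\xi,u\rangle$ and, under Assumption 3.1, to $L-\underline L$ gives

$$
\|\nabla\varphi(Ax-b)-\xi\|^2\le2\alpha_pq_0,\qquad\|\nabla L(x)\|^2\le2\alpha_L(L(x)-\underline L).\tag{4}
$$

### A.1 PROOF OF PROPOSITION 2.1

Take $A=B=b=1$, $x=w=r=1$, $\rho=\lambda=0$ and $\xi=-\frac12$. Then $\tilde q+\frac12e^2=-\frac14$.

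In general, (2) with $c=0$ gives
$$\tfrac12\|Ax-b-\xi\|^2=q_0\le q\le\tilde q+\|x\|\|e\|.$$
Since $\xi$ is unconstrained, the $\xi$-component of the residual gives $\beta\|\xi+b+Ae\|\le\tilde\phi_{res}$. The claim follows from $Ax=(Ax-b-\xi)+(\xi+b+Ae)-Ae$. ∎

### A.2 PROOF OF LEMMA 2.2

Each $q_i$ is nonnegative on $\mathcal K$, so $P\ge0$. The affine function
$$a(y)=\langle\xi,Ay-b\rangle-\varphi^*(\xi)+\langle\rho,By\rangle$$
minorizes $g_\lambda$ and has gradient $e$. Since $B_ix=w_i+c_i$,

$$
g_\lambda(x)-a(x)=q_0+\sum_{i=1}^M\big(\lambda_i\|B_ix\|_{(i)}-\langle\rho_i,B_ix\rangle\big)\le q+2\sum_{i=1}^M\lambda_i\|c_i\|_{(i)}.
$$

This proves part 2 and shows that zeros of $P$ are feasible.

Conversely, let $x$ minimize $g_\lambda$. The sum rule gives $\rho_i\in\lambda_i\partial\|\cdot\|_{(i)}(B_ix)$ such that $e=0$ for $\xi=\nabla\varphi(Ax-b)$. With $w=Bx$ and $r_i=\|B_ix\|_{(i)}$, all gaps vanish. This proves part 1.

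If $\tau<\infty$, then $w,r,\rho,\lambda$ are bounded. On a sublevel set, $c$ is bounded, and so is $x$ because $B$ is injective. Finally, (4) bounds $\xi$. ∎

## B ERROR BOUNDS FOR THE PENALIZED PROBLEM

Throughout, $s(z)=\operatorname{dist}(0,\partial P(z))$.

### B.1 DEFINABLE MODELS

We use the following standard facts [16].

- *Closure.* A set described by a first-order formula in definable sets is definable.
- *Choice.* A definable family of nonempty sets has a definable selection.
- *Monotonicity.* The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ with a derivative of constant sign.
- *Uniform finiteness.* In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

We also use the KL inequality [12; 17; 18]. Let $f$ be lower semicontinuous and definable, and let $D>0$. Then there are $t_0>0$ and a continuous concave $\chi:[0,t_0)\to\mathbb R_+$, of class $C^1$ on $(0,t_0)$ and with $\chi(0)=0$, such that $\chi'(f(z))\operatorname{dist}(0,\partial f(z))\ge1$ whenever $\|z\|\le D$ and $0<f(z)<t_0$. Since $t\chi'(t)\le\chi(t)$, taking $f=P$ gives

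$$
P(z)\le\chi(P(z))\,s(z)\qquad\text{if }\|z\|\le D\text{ and }0<P(z)<t_0.\tag{5}
$$

**Lemma B.1.** *Let $(\theta,z)\mapsto f_\theta(z)\in\mathbb R\cup\{\infty\}$ be definable, with $z\in\mathbb R^n$. There is an integer $N$ such that, for all $\theta$ and all $D,\delta>0$, the set*

$$
V(\theta,D,\delta)=\{f_\theta(z):\|z\|\le D,\ \operatorname{dist}(0,\partial f_\theta(z))\le\delta\}
$$

*is a union of at most $N$ intervals, possibly points, each of length at most $2nD\delta$.*

*Proof.* Write $\omega=(\theta,D,\delta)$. By definable choice, there is a map $(\omega,t)\mapsto\gamma_\omega(t)$, defined for $t\in V(\omega)$, such that

$$
f_\theta(\gamma_\omega(t))=t,\qquad\|\gamma_\omega(t)\|\le D,\qquad\operatorname{dist}(0,\partial f_\theta(\gamma_\omega(t)))\le\delta.
$$

For each pattern in $\{-1,0,1\}^n$, consider the set of $t$ near which $\gamma_\omega$ is defined and $C^1$, with a derivative of that sign pattern. These sets are open and form definable families in $\omega$. By monotonicity they cover all but finitely many points of $V(\omega)$. By uniform finiteness, the total number of their components and of the remaining points is at most some $N$ independent of $\omega$.

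Let $I$ be one of these components, and write $\gamma=\gamma_\omega$. Each coordinate of $\gamma$ is monotone on $I$, so $\int_I\|\gamma'\|\le2nD$. For $t\in I$, choose $\zeta\in\partial f_\theta(\gamma(t))$ with $\|\zeta\|\le\delta$. The definition of a Fréchet subgradient gives

$$
u=f_\theta(\gamma(t+u))-f_\theta(\gamma(t))\ge u\langle\zeta,\gamma'(t)\rangle+o(|u|).
$$

Using both signs of $u$, we get $\langle\zeta,\gamma'(t)\rangle=1$. Hence $\|\gamma'\|\ge1/\delta$ on $I$, and $|I|\le2nD\delta$. ∎

We apply the lemma to $f_\theta=F_\beta$, with $\theta$ consisting of $\beta$, $\tau$ and the data. The case $\tau=\infty$ is one further definable family.

### B.2 POLYHEDRAL MODELS

**Lemma B.2.** *Consider a polyhedral model with $L$ smooth, convex and PLQ. There are positive constants $N_0,\beta_0,\delta_*,C_0$ with the following property. For each $\beta\ge\beta_0$ there is a set $V_\beta$ of at most $N_0$ real numbers such that*

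$$
\phi^\beta_{res}(z)<\delta_*\quad\Longrightarrow\quad\operatorname{dist}(F_\beta(z),V_\beta)\le C_0\,\phi^\beta_{res}(z)^2 .
$$

*Proof.* The conjugate of a convex PLQ function is PLQ [19, Theorem 11.14], and $\mathcal K$ is a polyhedron. So $\operatorname{dom}P$ is a finite union of polyhedra on which both $L$ and $P$ are polynomials of degree at most two. It suffices to treat the relative interior $S$ of one face of one such polyhedron, since there are finitely many and they do not depend on $\beta$.

In orthonormal coordinates $t$ on the affine hull of $S$, the function $F_\beta$ agrees on $S$ with

$$
f_\beta(t)=\tfrac12t^\top H_\beta t+(a_0+\beta a_1)^\top t+\mathrm{const}(\beta),\qquad H_\beta=H_0+\beta H_1 .
$$

Here $H_0\succeq0$ because $L$ is convex, while the symmetric matrix $H_1$ may be indefinite. Since $S$ is relatively open, every Fréchet subgradient at $z\in S$ projects onto $\nabla f_\beta(t)$. Thus $\|\nabla f_\beta(t)\|\le\phi^\beta_{res}(z)$.

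Let $E=\ker H_0\cap\ker H_1$, with orthogonal projection $\Pi_E$. Then $\Pi_E\nabla f_\beta=\Pi_Ea_0+\beta\Pi_Ea_1$. If $\Pi_Ea_0$ and $\Pi_Ea_1$ are not both zero, this vector is bounded away from zero for large $\beta$. For small $\delta_*$, no point of $S$ then satisfies the hypothesis.

Otherwise $f_\beta$ depends only on the component of $t$ in $E^\perp$. We claim that there is $\sigma>0$ such that

$$
\|H_\beta v\|\ge\sigma\|v\|\qquad\text{for all }v\in E^\perp\text{ and all large }\beta .
$$

If not, there are $\beta_j\to\infty$ and unit vectors $v_j\to v$ in $E^\perp$ with $H_{\beta_j}v_j\to0$. Dividing by $\beta_j$ gives $H_1v=0$. Hence $\langle v,H_0v_j\rangle=\langle v,H_{\beta_j}v_j\rangle\to0$. Since $H_0\succeq0$, this forces $H_0v=0$. So $v\in E$, a contradiction.

For large $\beta$, the quadratic $f_\beta$ therefore has a single critical value $f_\beta^*$. With the inverse taken on $E^\perp$,

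$$
|f_\beta(t)-f_\beta^*|=\tfrac12\big|\nabla f_\beta(t)^\top H_\beta^{-1}\nabla f_\beta(t)\big|\le\|\nabla f_\beta(t)\|^2/(2\sigma).
$$

Let $V_\beta$ collect these critical values over all $S$. ∎

**Corollary B.3.** *For a polyhedral model, there are $s_1,C_1>0$ such that $P(z)\le C_1s(z)^2$ whenever $\max\{P(z),s(z)\}\le s_1$.*

*Proof.* Apply Lemma B.2 with $L=0$ and $\beta=\beta_0$. For small $s(z)$, the value $P(z)$ lies within $C_1s(z)^2$ of a fixed finite set. If $P(z)$ is also small, the nearby element of that set must be $0$. ∎

### B.3 CONSEQUENCES OF LOWER-LEVEL DUALITY

Let $z$ satisfy $r_i,\lambda_i<\tau$ for all $i$. Let $\zeta\in\partial P(z)$ have minimal norm $s=s(z)$. Put $u=Ax-b$ and $\xi'=\nabla\varphi(u)$, and define

$$
\begin{gathered}
u'=u-Ae+\zeta_\xi,\qquad\rho_i'=\rho_i+c_i+\zeta_{w_i},\qquad\lambda_i'=\lambda_i-\zeta_{r_i},\\
w_i'=w_i-B_ie+\zeta_{\rho_i},\qquad r_i'=r_i-\zeta_{\lambda_i}.
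\end{gathered}
$$

The normal cone to a convex cone at a point consists of the polar vectors orthogonal to that point. Hence $\zeta\in\partial P(z)$ means

$$
\begin{gathered}
\zeta_x=A^\top(\xi'-\xi)+B^\top c,\qquad u'\in\partial\varphi^*(\xi),\\
\|\rho_i'\|_{*(i)}\le\lambda_i',\quad\langle\rho_i',w_i\rangle=\lambda_i'r_i,\qquad\|w_i'\|_{(i)}\le r_i',\quad\langle\rho_i,w_i'\rangle=\lambda_ir_i'.
\end{gathered}\tag{6}
$$

We have $\varphi(u)=\langle\xi',u\rangle-\varphi^*(\xi')$ and $\varphi^*(\xi')\ge\varphi^*(\xi)+\langle u',\xi'-\xi\rangle$. Therefore $q_0\le\langle\xi'-\xi,u-u'\rangle$. For $i\ge1$, expanding the products and using (6) gives

$$
\langle\rho_i'-\rho_i,w_i-w_i'\rangle+(\lambda_i-\lambda_i')(r_i-r_i')=q_i+\big(\lambda_i'r_i'-\langle\rho_i',w_i'\rangle\big)\ge q_i .
$$

Summing these inequalities and using the formula for $\zeta_x$, we obtain

$$
q\le\langle\zeta_x,e\rangle-\langle\xi'-\xi,\zeta_\xi\rangle+\langle\zeta_w,Be\rangle-\langle c+\zeta_w,\zeta_\rho\rangle+\langle\zeta_r,\zeta_\lambda\rangle\le C\big(s\sqrt P+s^2\big).\tag{7}
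$$

The last step uses (4) and $\|e\|,\|c\|\le\sqrt{2P}$. The constant depends only on $\alpha_p$ and $\|B\|$.

**Lemma B.4.** *For a Euclidean model, if $\kappa(z)<\infty$ and $s(z)\le1$, then $P(z)\le C\kappa(z)^2s(z)^2$. The constant $C$ depends only on $\alpha_p$ and $\|A\|$.*

*Proof.* Here $\|B\|^2\le2$. For $i\le M'$, (6) gives $\|\lambda_iw_i'-r_i'\rho_i\|^2\le0$, so $w_i'=(r_i'/\lambda_i)\rho_i$. Therefore

$$
\|B_ie-\zeta_{\rho_i}\|^2=\|w_i-w_i'\|^2\le r_i^2+r_i'^2-2\frac{r_i'}{\lambda_i}\langle\rho_i,w_i\rangle=\zeta_{\lambda_i}^2+2\frac{r_i'}{\lambda_i}q_i .
$$

These groups partition the coordinates, and $r_i'\le r_i+1$. Summing gives $\|e\|^2\le4s^2+4\kappa q$.

By (4) and (6), $\|B^\top c\|\le s+\|A\|\sqrt{2\alpha_pq}$. If $M=M'$, this bounds $\|c\|$. If $M=M'+1$, exchange the roles of $(w_i,r_i)$ and $(\rho_i,\lambda_i)$ in the argument above. For $i\le M'$ this gives

$$
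\|c_i+\zeta_{w_i}\|^2=\|\rho_i-\rho_i'\|^2\le\zeta_{r_i}^2+2(\lambda_i'/r_i)q_i .
$$

Hence $\sum_{i\le M'}\|c_i\|^2\le4s^2+4\kappa q$. The last block is controlled by $c_M=B^\top c-\sum_{i\le M'}B_i^\top c_i$.

In both cases $P\le C\kappa(q+s^2)$. By (7), $P\le C'\kappa(s\sqrt P+s^2)$. Since $\kappa\ge1$, Young's inequality finishes the proof. ∎

**Lemma B.5.** *If $\tau=\infty$ and $\varphi^*$ is differentiable on $\mathbb R^m$, then $0\in\partial P(z)$ implies $P(z)=0$.*

*Proof.* Take $\zeta=0$, so that $r'=r$ and $\lambda'=\lambda$. By (7), every $q_i$ vanishes. From $q_0=0$ we get $\xi'=\xi$ and $u=\nabla\varphi^*(\xi)=u'$. Thus $B^\top c=0$ and $Ae=0$. Now (6) gives

$$
\begin{aligned}
\|e\|^2&=\langle\xi,Ae\rangle+\sum_{i\ge1}\langle\rho_i,w_i-w_i'\rangle=-\sum_{i\ge1}q_i=0,\\
\|c\|^2&=\langle B^\top c,x\rangle-\sum_{i\ge1}\langle\rho_i'-\rho_i,w_i\rangle=-\sum_{i\ge1}q_i=0.\qquad∎
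\end{aligned}
$$

## C PROOFS FOR SECTION 3

### C.1 PROOF OF THEOREM 3.4

Consider an iteration $k$ with penalty parameter $\beta$. The function $f=L/\beta+P_0$ is $\ell$-smooth, and

$$
\ell(v^k-z^k)-\nabla f(v^k)\in\partial h(z^k).
$$

Adding $\nabla f(z^k)$ gives a subgradient of $f+h$ at $z^k$ of norm at most $2\ell\|z^k-v^k\|$. The subgradient inequality for $h$ and the descent lemma for $f$ show that $f+h$ decreases by at least $\frac\ell2\|z^k-v^k\|^2$. Multiplying by $\beta$,

$$
\phi^\beta_{res}(z^k)\le\delta_k,\qquad F_\beta(z^k)\le F_\beta(v^k)-\frac{\delta_k^2}{8\ell\beta}.\tag{8}
$$

In particular, for $k<k'$ in the same stage,

$$
F_\beta(z^k)-F_\beta(z^{k'})\ge\delta_{k'}^2/(8\ell\beta).\tag{9}
$$

Let $T$ be the last completed stage, so that $K/4<T\le K$ and $\beta=\underline\beta T^p$. Let $\delta$ be the smallest $\delta_k$ in this stage. Then $\phi^\beta_{res}(\hat z)\le\delta$. When bounding the residual we may assume $\delta>0$.

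**Part (a).** The safeguard starts every stage at a value of at most $F_{\beta_k}(z^0)=L(x^0)$. By (8), this bound persists through the stage. Hence $\beta_kP(z^k)\le\Delta$ for all $k$. Summing (8) over stage $T$ gives $T\delta^2\le8\ell\beta\Delta$. This proves (a).

We record one consequence. By (4), $\beta\le\underline\beta T$ and $\alpha_L\le\ell\underline\beta$,

$$
s(\hat z)\le\frac{\|\nabla L(\hat x)\|+\delta}{\beta}\le\frac{3\sqrt{2\ell\underline\beta\Delta}}{\beta}.\tag{10}
$$

**Part (b).** Partition the stage into the sets $J_j=\{k:2^j\delta\le\delta_k<2^{j+1}\delta\}$ for $j\ge0$. By (8) and Lemma B.1, the values $F_\beta(z^k)$ with $k\in J_j$ lie in $N$ intervals of length at most $4nD2^j\delta$. By (9), any two of these values differ by at least $4^j\delta^2/(8\ell\beta)$. Therefore

$$
|J_j|\le N\Big(1+\frac{32n\ell\beta D}{2^j\delta}\Big).
$$

If $J_j$ is nonempty, then $2^j\delta\le4\ell\beta D$, because $\|z^k-v^k\|\le2D$. So $|J_j|\le36nN\ell\beta D/(2^j\delta)$ for every $j$. Summing over $j$ gives

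$$
T\le72nN\ell\beta D/\delta,
$$

which implies the stated bound. If $\tau<\infty$, all iterates lie in $\{P\le\Delta/\underline\beta\}$, which is bounded by Lemma 2.2.

**Part (c).** By (a), it suffices to consider large $K$. By (a) and (10), both $P(\hat z)$ and $s(\hat z)$ are $O(1/\beta)$. Corollary B.3 then gives $P(\hat z)=O(\beta^{-2})=O(K^{-2p})$.

Now let $L$ be convex and PLQ, and let $\beta\ge\beta_0$. By (8), at most $8\ell\beta\Delta/\delta_*^2$ iterations of the stage have $\delta_k\ge\delta_*$. Partition the others into the sets $\{k:2^{-j-1}\delta_*\le\delta_k<2^{-j}\delta_*\}$ for $j\ge0$.

By Lemma B.2, the values from the $j$-th set lie in $N_0$ intervals of length $2C_04^{-j}\delta_*^2$. By (9), they are separated by $4^{-j-1}\delta_*^2/(8\ell\beta)$. So each set has at most $N_0(1+64C_0\ell\beta)$ elements. The $j$-th set is empty unless $2^{-j}\delta_*>\delta$. Hence, for a constant $C$ independent of the stage,

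$$
T\le C\beta\big(1+\max\{0,\log(\delta_*/\delta)\}\big).
$$

For large $K$ we have $T>C\beta$, and then $\delta\le\delta_*\exp(1-T/(C\beta))$. This proves (c).

**Part (d).** By (10), $s(\hat z)^2\le18\ell\underline\beta\Delta/\beta^2\le1$. Apply Lemma B.4. ∎

### C.2 PROOF OF PROPOSITION 3.7

Let $z^j\to\bar z$ be a sequence as in the statement. Lower semicontinuity gives $P(\bar z)=0$. Since $s(z^j)=O(1/\beta_j)$, inequality (5) gives $\beta_jP(z^j)\to0$. Hence $F_{\beta_j}(z^j)\to t:=L(\bar x)$.

The definable function

$$
\beta\mapsto\inf_{\|z\|\le D}\big\{|F_\beta(z)-t|+\phi^\beta_{res}(z)\big\}
$$

therefore has lower limit zero at infinity. By monotonicity it tends to zero. So, for each $\delta>0$ and *all* large $\beta$, the value $t$ lies within $\delta$ of the set $V(\theta,D,\delta)$ that Lemma B.1 assigns to $F_\beta$.

Among any $N+1$ such values, two must then differ by at most $(2nD+2)\delta$. Since $\delta$ is arbitrary, they cannot all be distinct. ∎

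### C.3 PROOF OF THEOREM 3.8

In this proof, $C$ denotes constants independent of the stage. For stage $T$, put $\beta=\underline\beta T^p$ and $\Delta_T=F_\beta(z^{T-1})-\underline L$. By (8), $\Delta=\sup_T\Delta_T$. The quantity $(L-\underline L)/\beta+P$ does not increase along the iterations or when $\beta$ grows. So $\Delta_T/\beta$ is bounded.

**A good iterate in each stage.** Let $d_k=\|z^k-z^{k-1}\|$. We combine (8), the smoothness of $L$, (4), and $\ell\beta-\alpha_L\ge\ell_0\beta\ge2\beta$:

$$
\beta\big(P(z^k)-P(z^{k-1})\big)\le L(x^{k-1})-L(x^k)-\tfrac{\ell\beta}2d_k^2\le\sqrt{2\alpha_L\Delta_T}\,d_k-\beta d_k^2 .
$$

A step can thus increase $P$ only if $\delta_k\le2\ell\sqrt{2\alpha_L\Delta_T}$. By summing (8), some step of the stage has $\delta_k\le\sqrt{8\ell\underline\beta\Delta_T}$. Let $k$ be the last index of the stage at which $\delta_k$ is at most the larger of these two bounds. Then

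$$
P(z^{2T-1})\le P(z^k),\qquad s(z^k)\le C\sqrt{\Delta_T}/\beta.\tag{11}
$$

Since $\Delta_T/\beta$ is bounded, $s(z^k)\to0$ as $T\to\infty$.

**Case 1.** The function $P+\frac{\ell_0}2\|\cdot\|^2$ is convex and PLQ. So the graph of $\partial P$ is a finite union of polyhedra [19, Proposition 12.30]. Robinson's theorem [20] states that a map with such a graph is locally upper Lipschitz at every point. We apply it to $(\partial P)^{-1}$ at $0$. It gives a threshold $s_2>0$ such that every $z$ with $s(z)\le s_2$ has a stationary point $\bar z$ of $P$ within distance $Cs(z)$.

By Lemma B.5 and weak convexity,

$$
0=P(\bar z)\ge P(z)-s(z)\|z-\bar z\|-\tfrac{\ell_0}2\|z-\bar z\|^2 .
$$

Hence $P(z)\le Cs(z)^2$. For large $T$, (11) then gives

$$
\Delta_{2T}\le\Delta_T+(2^p-1)\beta P(z^{2T-1})\le(1+C/\beta)\Delta_T .
$$

The penalty parameters grow geometrically from stage to stage, so the product of these factors converges.

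**Case 2.** The function $P$ is continuous on $\mathcal K$, and $\partial P$ has a closed graph. By Lemma B.5, every limit point of the iterates selected in (11) is a zero of $P$. These iterates are bounded, so $P(z^k)\to0$. For large $T$, (5) and (11) give $\beta P(z^{2T-1})\le C\sqrt{\Delta_T}$. Since $L$ is bounded on the iterates,

$$
\Delta_{2T}=L(x^{2T-1})-\underline L+2^p\beta P(z^{2T-1})\le C+C\sqrt{\Delta_T}.
$$

This recursion keeps $\Delta_T$ bounded.

Finally, Appendix C.1 uses the safeguard and the feasible start only through the inequality $F_{\beta_k}(v^k)\le\underline L+\Delta$. Its bounds on the merit functions therefore carry over. ∎

## D FURTHER DISCUSSIONS

**The exponent $2p$ cannot be improved.** The $x$-component of the residual, together with (4), gives

$$
\|\nabla L(x)\|\le\phi^\beta_{res}(z)+\beta\big(\|A\|\sqrt{2\alpha_p}+\sqrt2\|B\|\big)\sqrt{P(z)}.
$$

So $P=\Omega(\beta^{-2})$ whenever the residual tends to zero and $\nabla L$ stays away from zero.

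**The exponent $1-p$ cannot be improved uniformly in the data.** Take $d=M=1$, the least squares loss, $A=b=0$ and $\tau=\infty$. Let $L(x)=\frac a2x^2$ with $0<a\le\alpha_L=1$. Start Algorithm 1 from $x=w=1$, $r=2$ and $\xi=\rho=\lambda=0$.

Only $(x,w)$ moves. Each step multiplies this pair by a nonnegative matrix whose row sums lie in $[1-a/(\ell\beta_k),1]$. For large $K$, choose $a$ so that $a\sum_{k\le K}(\ell\beta_k)^{-1}=\frac12$. Then $a\asymp K^{-(1-p)}$, and $x^k,w^k\in[\frac12,1]$ for all $k\le K$. The $x$- and $w$-components of every subgradient of $F_{\beta_k}$ at $z^k$ sum to $ax^k$. Every iterate up to $K$ therefore has residual at least $a/(2\sqrt2)$.

**Limitations.** The integer $N$ may be very large in high dimension, and the constants in Theorem 3.4(c) also depend on the data. Parts (b) and (c) thus improve the convergence rate on each problem, but are not dimension-free oracle bounds. Part (d) is dimension-free, but it depends on $\kappa(\hat z)$, which is known only after the run. With $\tau=\infty$, part (b) gives its full rate only if the iterates stay bounded. Our guarantees concern stationarity of the penalized problem and feasibility, not global optimality. We report no numerical experiments.
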